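# The dimension-free complexity of proximal and gradient methods for convex minimization on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient methods for equilibrium problems in CAT(0) spaces are assembled from proximal steps of bounded size. We determine what $k$ such steps can achieve for the bifunctions $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ convex. Suppose that the space is a Hadamard manifold of sectional curvature at least $-K$, the steps are at most $\lambda$, and a minimizer lies within distance $D$ of the starting point. Then the smallest error that can be guaranteed on all such manifolds, in all dimensions, is
$$\frac{D^2}{\lambda}\min\Big\{\frac1k,\ \frac{1+\sqrt K D}{k^2}\Big\}$$
up to absolute constants. The same holds for $k$ gradient evaluations of a convex function with $(1/\lambda)$-Lipschitz gradient. The lower bound is valid for randomized algorithms, in spaces of constant curvature and of dimension polynomial in $k$. Thus curvature multiplies the accelerated Euclidean rate, and its cost does not fade at high accuracy.

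*2020 Mathematics Subject Classification.* 47J25, 53C20, 90C25, 90C60.

*Key words and phrases.* Hadamard manifold, equilibrium problem, proximal mapping, acceleration, oracle complexity.

## 1. Introduction

A geodesic metric space is a CAT(0) space if its geodesic triangles are at least as thin as their Euclidean comparison triangles. A Hadamard manifold is a complete, simply connected, finite-dimensional Riemannian manifold of nonpositive sectional curvature. Every Hadamard manifold is a complete CAT(0) space. A function on such a space is called convex if it is convex along geodesics.

Let $C$ be a closed convex subset of a complete CAT(0) space and let $f:C\times C\to\mathbb R$. The equilibrium problem is to find $x^*\in C$ with
$$f(x^*,y)\ge 0\quad\text{for all }y\in C. \tag{1.1}$$
Khatibzadeh and Mohebbi [11] treated (1.1) by extragradient methods. Ali, Harbau and Alasan [1] extended this approach to finite families of bifunctions $f_i$ and nonexpansive mappings. Their scheme reaches the bifunctions only through the steps
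$$z_n^i=\operatorname*{argmin}_{y\in C}\Big\{f_i(x_n,y)+\frac{d^2(x_n,y)}{2\lambda_n}\Big\},\qquad
y_n^i=\operatorname*{argmin}_{y\in C}\Big\{f_i(z_n^i,y)+\frac{d^2(x_n,y)}{2\lambda_n}\Big\}, \tag{1.2}$$
where the $\lambda_n$ are bounded above. The results are combined with an anchor point along geodesics. The main theorem of [1] asserts strong convergence but gives no rate. We ask how fast *any* method built from the steps (1.2) can be.

The basic case is $f(x,y)=\varphi(y)-\varphi(x)$, with $\varphi$ convex and lower semicontinuous. This bifunction satisfies all the standing assumptions of [1]. Both steps in (1.2) then evaluate the proximal mapping
$$J_\tau x=\operatorname*{argmin}_y\Big\{\varphi(y)+\frac{d^2(x,y)}{2\tau}\Big\},$$
where $\varphi=+\infty$ outside $C$. The amount by which a point $x$ violates (1.1) is $\varphi(x)-\min\varphi$.

**Definition 1.1.** Fix a Hadamard manifold $M$, a point $u\in M$ and numbers $D,\lambda>0$. An *instance* is a proper, lower semicontinuous, convex function $\varphi$ on $M$ having a minimizer within distance $D$ of $u$. It is *smooth* if it is differentiable and its gradient is $(1/\lambda)$-Lipschitz.

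- The *proximal oracle* receives $x\in M$ and $\tau\in(0,\lambda]$, and returns $J_\tau x$ and $\varphi(J_\tau x)$.
- The *gradient oracle*, for smooth instances, receives $x\in M$ and returns $\varphi(x)$ and $\nabla\varphi(x)$.

An *algorithm* knows $M,u,D,\lambda$. It chooses its queries and its output $\hat x$ as arbitrary Borel functions of the earlier answers and, if it is randomized, of an independent random seed. Only oracle calls are counted.

Throughout, the sectional curvature of $M$ lies in $[-K,0]$, and
$$\zeta=1+\sqrt K\,D .$$

In Euclidean space the optimal error after $k$ calls has order $D^2/(\lambda k^2)$; see Nemirovski and Yudin [16], Nesterov [17] and, for the accelerated proximal method, Güler [9]. In every complete CAT(0) space the proximal point method attains $D^2/(2\lambda k)$ [3].

For the gradient oracle, Kim and Yang [12] obtained accelerated rates on manifolds, assuming that the iterates stay in a given bounded set. Martínez-Rubio, Roux, Criscitiello and Pokutta [14] reached error $\varepsilon$ with
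$$\zeta+\sqrt{\zeta D^2/(\lambda\varepsilon)}$$
calls, up to logarithmic factors. This is quoted as the best known bound in [18].

In the other direction, Hamilton and Moitra [10] showed that negative curvature obstructs acceleration when the oracle is noisy. Criscitiello and Boumal [7] did so for exact oracles. In [8] they obtained lower bounds in which the cost of curvature and the cost of accuracy are added, and conjectured that these costs should multiply. For nonsmooth Lipschitz functions on hyperbolic space, matching lower bounds were recently proved by Criscitiello [6] and by Wu et al. [20]. The latter paper lists smoothness and stronger oracles as separate questions. To our knowledge, it has remained open whether the factor $\sqrt\zeta$ above is needed as $\varepsilon\to0$.

In this paper we show that it is needed, for both oracles, and we remove the logarithms from the upper bound.

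**Theorem 1.1.** *Let $K\ge0$, $D,\lambda>0$ and $k\ge1$, and put*
$$\mathcal E=\frac{D^2}{\lambda}\min\Big\{\frac1k,\frac{\zeta}{k^2}\Big\}.$$

(a) *On every Hadamard manifold of curvature at least $-K$, and for each of the two oracles, there is a deterministic algorithm making at most $k$ calls such that $\varphi(\hat x)-\min\varphi\le 3\cdot10^4\,\mathcal E$ for every instance admitted by that oracle.*

(b) *There is a Hadamard manifold of constant curvature in $[-K,0]$ and of dimension $O(k^3\log^2(4k))$ with the following property. For every randomized algorithm making at most $k$ calls, each to either oracle, there is a smooth instance such that $\varphi(\hat x)-\min\varphi\ge10^{-5}\,\mathcal E$ with probability at least $9/10$.*

The lower bound rests on the following observation. Locating the minimizer of a Euclidean quadratic of condition number $\kappa$ to accuracy $\varepsilon$ takes about $\sqrt\kappa\log(1/\varepsilon)$ steps. In the half-space model of hyperbolic space, travelling a distance $D$ towards a boundary point requires knowing that point to accuracy $e^{-D}$. We lift the quadratic to an explicit smooth convex function on the half-space, and the Euclidean logarithm becomes the factor $D$.

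## 2. Preliminaries

We write $\log_x=\exp_x^{-1}$, and $P_{x\to y}$ for parallel transport along the geodesic from $x$ to $y$. A smooth instance satisfies
$$0\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),\log_xy\rangle\le\frac{d^2(x,y)}{2\lambda}. \tag{2.1}$$

**Lemma 2.1** (Hessian comparison, see [13]). *For $p\in M$, the function $h=\frac12d^2(\cdot,p)$ is smooth, $\nabla h(x)=-\log_xp$, and*
$$I\preceq\operatorname{Hess}h(x)\preceq\big(1+\sqrt K\,d(x,p)\big)I .$$

**Lemma 2.2** (see [3]). *Let $\varphi$ be proper, convex and lower semicontinuous on a complete CAT(0) space. Then $J_\tau$ is well defined and nonexpansive, and for all $x,y$,*
$$2\tau\big(\varphi(J_\tau x)-\varphi(y)\big)\le d^2(x,y)-d^2(J_\tau x,y).$$
*The envelope $\varphi_\lambda(x)=\varphi(J_\lambda x)+d^2(x,J_\lambda x)/(2\lambda)$ is convex. It satisfies $\varphi_\lambda\le\varphi$ and has the same minimum and minimizers as $\varphi$.*

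**Lemma 2.3** (see [13]). *Let $\mathbb H^{n+1}=\{(z,y):z\in\mathbb R^n,\ y>0\}$ with the metric $(|dz|^2+dy^2)/y^2$. It has curvature $-1$, and*
$$\cosh d\big((z,y),(z_0,y_0)\big)=1+\frac{|z-z_0|^2+(y-y_0)^2}{2yy_0}.$$
*Along a unit speed geodesic, $\xi=z'/y$ and $\eta=y'/y$ satisfy*
$$|\xi|^2+\eta^2=1,\qquad \xi'=\eta\xi,\qquad \eta'=-|\xi|^2 .$$

**Lemma 2.4** (Gauss quadrature, see [19]). *Let $\mu$ be a probability measure with infinite support in a compact interval, and let $N\ge1$. There is a probability measure on $N$ points of that interval which agrees with $\mu$ on all polynomials of degree at most $2N-1$.*

**Lemma 2.5.** *Let $U$ be a Haar distributed orthogonal $n\times n$ matrix. Suppose that one asks successively for fewer than $n$ vectors of the form $Uv$ or $U^{-1}v$, each $v$ being a Borel function of the earlier answers. At a given stage, let $V$ be the span of the vectors whose images under $U$ are known, and let $W=UV$. The process can be realized so that each answer $Uv$ lies in $W+\mathbb Rg$, where $g$ is a new independent standard Gaussian vector.*

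*Proof.* We claim that, given the answers so far, $U|_{V^\perp}$ is uniformly distributed among the linear isometries $V^\perp\to W^\perp$. Suppose this holds at some stage, and let $v\in V^\perp$ be a unit vector. By invariance of Haar measure, $Uv$ is uniform on the unit sphere of $W^\perp$, and given $Uv$ the remaining restriction is again uniform. The same applies to $U^{-1}$, so the claim follows by induction. Finally, a uniform unit vector of $W^\perp$ is obtained by projecting $g$ onto $W^\perp$ and normalizing. $\square$

## 3. Main results

### 3.1. An inertial algorithm

Let $\psi:M\to\mathbb R$ be convex and differentiable, with a minimizer $x^*$. Starting from $x_0\in M$ and $v_0=0$, consider
$$\begin{cases}
y_j=\exp_{x_j}v_j,\qquad g_j=\lambda\nabla\psi(y_j),\\
x_{j+1}=\exp_{y_j}(-g_j),\\
p_j=P_{x_j\to y_j}v_j-g_j,\\
v_{j+1}=\beta_j\,P_{y_j\to x_{j+1}}p_j,
\end{cases} \tag{3.1}$$
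under the following conditions:

- C1: $\beta_j=j/(j+1+\alpha)$, where $\alpha=27Z$ and $Z=10\zeta$;
- C2: $\psi\big(\exp_y(-\lambda\nabla\psi(y))\big)\le\psi(y)-\frac\lambda2|\nabla\psi(y)|^2$ for all $y\in M$;
- C3: $d(x_0,x^*)\le2D$ and $\lambda(\psi(x_0)-\psi(x^*))\le D^2/Z$.

Damping proportional to $\zeta$ goes back to Alimisis et al. [2]; see also [12]. The proof below shows that it costs only one factor of $\zeta$ and keeps the iterates bounded.

**Lemma 3.1.** *Under C1–C3, $\ \psi(x_j)-\psi(x^*)\le 6480\,\zeta D^2/(\lambda j^2)$ for all $j\ge1$.*

*Proof.* Put $\Delta_j=\lambda(\psi(x_j)-\psi(x^*))$, $E_j=\Delta_j+\frac12|v_j|^2$ and $w_j=P_{x_j\to y_j}v_j$. Define
$$c_j=1+j/\alpha,\qquad b_0=10Z,\qquad b_{j+1}=b_j+c_j .$$
Then $c_j=1+c_{j+1}\beta_j$ and $b_j\ge j^2/(2\alpha)$. Moreover
$$b_j\ge9Zc_{j+1}^2. \tag{3.2}$$
Indeed, this holds for $j=0$, and $9Z(c_{j+2}^2-c_{j+1}^2)=9Z(2c_j+3/\alpha)/\alpha\le c_j$.

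Convexity gives $\lambda\psi(y_j)\le\lambda\psi(x_j)+\langle g_j,w_j\rangle$. Together with C2, this yields $\Delta_{j+1}+\frac12|p_j|^2\le E_j$. Since $1-\beta_j^2\ge1-\beta_j\ge1/c_{j+1}$, we get
$$E_{j+1}\le E_j-\frac{|p_j|^2}{2c_{j+1}}. \tag{3.3}$$
In particular, $|v_j|$ and $|p_j|$ are at most $\sqrt{2E_0}\le D/\sqrt5$, and $|g_j|\le|v_j|+|p_j|$.

Let $h=\frac12d^2(\cdot,x^*)$, $m_j=\langle\nabla h(x_j),v_j\rangle$, and
$$W_j=h(x_j)+c_jm_j+b_jE_j+2Zc_j|v_j|^2 .$$
By C3, $W_0\le12D^2$. By (3.2) and $|m_j|\le\sqrt{2h(x_j)}\,|v_j|$,
$$W_j\ge h(x_j)-c_j\sqrt{2h(x_j)}\,|v_j|+\tfrac92c_j^2|v_j|^2+b_j\Delta_j\ge\tfrac89h(x_j)+b_j\Delta_j. \tag{3.4}$$

Assume inductively that $W_j\le12D^2$. Then $d(x_j,x^*)\le\sqrt{27}\,D$, so the segments $[x_j,y_j]$ and $[y_j,x_{j+1}]$ lie within distance $7D$ of $x^*$. On these segments $0\preceq\operatorname{Hess}h\preceq ZI$, by Lemma 2.1. Hence $\langle\nabla h(y_j),w_j\rangle\le m_j+Z|v_j|^2$. Convexity of $\psi$ and C2 give $\langle\nabla h(y_j),g_j\rangle\ge\Delta_{j+1}$. Therefore
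$$s_j:=\langle\nabla h(y_j),p_j\rangle\le m_j-\Delta_{j+1}+Z|v_j|^2 .$$
The two bounds on the Hessian also give
$$h(x_{j+1})-h(x_j)\le s_j+\tfrac Z2|g_j|^2,\qquad
\langle\nabla h(x_{j+1}),P_{y_j\to x_{j+1}}p_j\rangle\le s_j+Z|g_j||p_j| .$$
Both right-hand sides are at most $m_j-\Delta_{j+1}+2Z(|v_j|^2+|p_j|^2)$. Add the first inequality to $c_{j+1}\beta_j$ times the second:
$$h(x_{j+1})+c_{j+1}m_{j+1}\le h(x_j)+c_jm_j-c_j\Delta_{j+1}+2Zc_j(|v_j|^2+|p_j|^2).$$
From (3.3) and $|v_{j+1}|\le|p_j|$,
$$b_{j+1}E_{j+1}\le b_jE_j+c_j\Delta_{j+1}+\Big(\frac{c_j}2-\frac{b_j}{2c_{j+1}}\Big)|p_j|^2 .$$
Adding these two estimates and using (3.2), we obtain
$$W_{j+1}-W_j\le\Big(\frac92Zc_{j+1}-\frac{b_j}{2c_{j+1}}\Big)|p_j|^2\le0 .$$
This closes the induction. By (3.4), $\Delta_j\le12D^2/b_j\le24\alpha D^2/j^2$, as claimed. $\square$

The next lemma supplies the starting point. Its step for the gradient oracle is the composite step of [15]. That step minimizes a known, possibly nonconvex, function over a ball, which needs no further oracle calls.

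**Lemma 3.2.** *Let $x^*$ be a minimizer of $\varphi$ with $d(u,x^*)\le D$. With $\ell\ge1$ calls to either oracle, one can find $x$ such that $d(x,x^*)\le2D$ and $\varphi(x)-\min\varphi\le8D^2/(\lambda\ell)$.*

*Proof.* For the proximal oracle take $x=J_\lambda^\ell u$. By Lemma 2.2, neither the value of $\varphi$ nor the distance to $x^*$ increases along the iterates. Summing the inequality of that lemma with $y=x^*$ bounds the error by $D^2/(2\lambda\ell)$.

For the gradient oracle let $a_0=u$, and let $a_{j+1}$ minimize
$$\langle\nabla\varphi(a_j),\log_{a_j}a\rangle+\frac{d^2(a_j,a)}{2\lambda}$$
over the closed ball of radius $D$ about $u$. By (2.1), $\varphi(a_{j+1})\le\varphi(a)+d^2(a_j,a)/(2\lambda)$ for every $a$ in the ball. Choose $a$ on $[a_j,x^*]$ at the fraction $t=2/(j+2)$ of its length. The errors $e_j=\varphi(a_j)-\min\varphi$ then satisfy
$$e_{j+1}\le(1-t)e_j+2t^2D^2/\lambda .$$
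By induction, $e_j\le8D^2/(\lambda(j+2))$ for $j\ge1$. Take $x=a_\ell$. $\square$

*Proof of Theorem 1.1(a).* If $k\le170\zeta$, apply Lemma 3.2 with $\ell=k$. The error is at most $1360\,\mathcal E$.

Otherwise apply it with $\ell=\lceil80\zeta\rceil$ to obtain $x_0$, and run (3.1) for $j=k-\ell-1\ge k/2$ steps. For the gradient oracle take $\psi=\varphi$ and output $x_j$. Here C2 follows from (2.1).

For the proximal oracle take $\psi=\varphi_\lambda$. This convex function is touched from above at $y$ by the smooth function $\varphi(J_\lambda y)+d^2(\cdot,J_\lambda y)/(2\lambda)$. It is therefore differentiable, with $\lambda\nabla\psi(y)=-\log_yJ_\lambda y$. Condition C2 holds because
$$\psi(J_\lambda y)\le\varphi(J_\lambda y)=\psi(y)-\tfrac\lambda2|\nabla\psi(y)|^2 .$$
We output $J_\lambda x_j$, at which $\varphi$ is at most $\psi(x_j)$.

In both cases C3 holds, and Lemma 3.1 bounds the error by $25920\,\zeta D^2/(\lambda k^2)$. $\square$

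### 3.2. Lifting a quadratic to hyperbolic space

Let $0<\gamma\le1$, and let $B$ be a symmetric matrix with $\gamma I\preceq B\preceq I$. Given $z^*\in\mathbb R^n$ and $y_*>0$, put
$$\delta^2=\frac{\gamma y_*^2}{2-\gamma},\qquad Q(z)=\langle z-z^*,B(z-z^*)\rangle+\delta^2 .$$
Define on $\mathbb H^{n+1}$
$$F(z,y)=\gamma\log y+\log\Big(1+\frac{Q(z)}{y^2}\Big). \tag{3.5}$$
The term $\gamma\log y$ is concave. The point of the next lemma is that the second term compensates for it everywhere.

**Lemma 3.3.** *The function $F$ has the following properties.*

(i) *$|\nabla F|\le3$ and $0\preceq\operatorname{Hess}F\preceq2I$ on $\mathbb H^{n+1}$.*

(ii) *Its minimizer is $(z^*,y_*)$, and for $z\ne z^*$,*
$$F(z,y)-\min F\ge\gamma\log\frac{|z-z^*|}{y_*}.$$

(iii) *If $0<\tau\le1/10$ and $(z,y)=J_\tau(z_0,y_0)$, then for some $\sigma\in[0,\frac12]$,*
$$z=z_0-\sigma B(I+\sigma B)^{-1}(z_0-z^*).$$

*Proof.* (i) Along a unit speed geodesic put
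$$w=\frac{z-z^*}{y},\qquad s=\frac{Q(z)}{y^2}>0,\qquad p=\langle Bw,\xi\rangle,\qquad a=\langle B\xi,\xi\rangle .$$
Then $\gamma|\xi|^2\le a\le|\xi|^2$, and $p^2\le sa$ by the Cauchy–Schwarz inequality. Lemma 2.3 gives
$$w'=\xi-\eta w,\qquad p'=a,\qquad s'=2(p-\eta s).$$
Consequently
$$F'=\gamma\eta+\frac{2(p-\eta s)}{1+s}, \tag{3.6}$$
$$F''=-\gamma|\xi|^2+\frac{2(a+s|\xi|^2)}{1+s}+\frac{4(s\eta-p)(\eta+p)}{(1+s)^2}. \tag{3.7}$$
Since $|p-\eta s|\le\sqrt s\,|\xi|+s|\eta|\le\sqrt{s+s^2}\le 1+s$, we have $|F'|\le3$.

The middle term of (3.7) lies between $2a$ and $2|\xi|^2$. The last term is at most $\eta^2$, by $4XY\le(X+Y)^2$ with $X=s\eta-p$ and $Y=\eta+p$. It is at least $-p^2/s\ge-a$, by $4XY\ge-(X-Y)^2$ with $X=s\eta-p$ and $Y=s(\eta+p)$. Hence
$$0\le a-\gamma|\xi|^2\le F''\le2|\xi|^2+\eta^2\le2 .$$

(ii) We can write $F=\frac\gamma2\log Q(z)+G(s)$, where $G(s)=\log(1+s)-\frac\gamma2\log s$. The function $G$ is minimal exactly at $s=\gamma/(2-\gamma)$, and $Q$ is minimal exactly at $z^*$. This identifies the minimizer and gives
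$$F-\min F\ge\frac\gamma2\log\frac{Q(z)}{\delta^2}.$$
It remains to use $Q(z)\ge\gamma|z-z^*|^2$ and $\delta^2\le\gamma y_*^2$.

(iii) Let $d$ be the distance between the two points. Then $d=\tau|\nabla F(z,y)|\le3/10$, and $y_0/y\le e^d$. Differentiating the proximal objective in $z$ by means of Lemma 2.3 gives
$$z-z_0+\sigma B(z-z^*)=0,\qquad \sigma=\frac{2\tau yy_0}{y^2+Q(z)}\cdot\frac{\sinh d}{d},$$
where the last factor is $1$ if $d=0$. Thus $\sigma\le2\tau e^{2d}<\frac12$, and solving for $z$ proves the claim. $\square$

### 3.3. A Euclidean lower bound with resolvent queries

We need a version of the classical lower bound for quadratics [16] that allows resolvents and randomization. Let $\mathcal R_k$ be the set of rational functions
$$r(t)=\frac{q(t)}{\prod_{i=1}^k(1+\sigma_it)},$$
where $q$ is a real polynomial of degree at most $k$, $q(0)=1$, and $0\le\sigma_i\le\frac12$. Put
$$m=\lceil\log_2(4k)\rceil,\qquad N=km+1,\qquad n=14N^2(k+1).$$

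**Lemma 3.4.** *Let $0<\theta\le\frac12$. There are points $t_1,\dots,t_N\in[\theta^2/4,1]$ and weights $\pi_i\ge0$ with sum $1$ such that*
$$\Big(\sum_{i=1}^N\pi_i\,r(t_i)^2\Big)^{1/2}\ge\tfrac12e^{-2k\theta}\qquad\text{for all }r\in\mathcal R_k .$$

*Proof.* Let $\rho=1-\theta$ and
$$t(\omega)=\frac{(1-\rho\omega)(\omega-\rho)}{4\omega}.$$
On the unit circle, $t(\omega)=|1-\rho\omega|^2/4\in[\theta^2/4,1]$. Let $\mu$ be the image under this map of the Poisson measure at $\rho$, whose density with respect to normalized arc length is $(1-\rho^2)/|1-\rho\omega|^2$. Then $\int t\,d\mu=(1-\rho^2)/4\le\theta/2$, so
$$\int\log(1+\sigma_it)\,d\mu\le\theta/4 .$$
The function $\omega^kq(t(\omega))$ is a polynomial in $\omega$, with value $\rho^k$ at $\omega=\rho$. The logarithm of its modulus is subharmonic, whence
$$\int\log|q|\,d\mu\ge k\log\rho\ge-\tfrac32k\theta .$$
Jensen's inequality now gives $\|r\|_{L^2(\mu)}\ge e^{-2k\theta}$.

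Let $\nu=\sum\pi_i\delta_{t_i}$ be the measure given by Lemma 2.4. The function
$$\tilde r(t)=r(t)\prod_{i=1}^k\big(1-(-\sigma_it)^m\big)$$
is a polynomial of degree at most $km$. Since $k2^{-m}\le\frac14$, the product lies between $\frac34$ and $\frac43$ on $[0,1]$. Therefore
$$\|r\|_{L^2(\nu)}\ge\tfrac34\|\tilde r\|_{L^2(\nu)}=\tfrac34\|\tilde r\|_{L^2(\mu)}\ge\tfrac9{16}\|r\|_{L^2(\mu)}.\qquad\square$$

Split $\mathbb R^n$ into $N$ orthogonal blocks, each of dimension $14N(k+1)$. Let $B$ act as $t_iI$ on the $i$-th block. Choose a unit vector $e_i$ in that block, and put $z^*=\sum_i\sqrt{\pi_i}\,e_i$. Then $|z^*|=1$ and $(\theta^2/4)I\preceq B\preceq I$.

For an unknown orthogonal matrix $U$, a *resolvent query* consists of a vector $z$ and finitely many real parameters. The answer consists of finitely many real numbers, among them some $\sigma\in[0,\frac12]$, together with the vector
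$$U^{-1}B(I+\sigma B)^{-1}(Uz-z^*). \tag{3.8}$$
The numbers may be any fixed Borel functions of $Uz$ and the parameters.

The use of a random rotation and of eigenvalues of high multiplicity in the next proof follows the reduction to block Krylov methods in [5].

**Lemma 3.5.** *For every randomized algorithm that makes $k$ resolvent queries and outputs $\hat z$, there is an orthogonal $U$ such that*
$$|U\hat z-z^*|\ge\tfrac14e^{-2k\theta}$$
*with probability at least $9/10$.*

*Proof.* By Fubini's theorem, it suffices to prove the bound for a deterministic algorithm and a Haar distributed $U$.

Each query can be answered by asking first for $Uz$ and then for the vector (3.8). At the end we ask for $U\hat z$. Realize this process as in Lemma 2.5, with independent Gaussian vectors $g_1,\dots,g_{k+1}$. Let $G_i$ be the span of their components in the $i$-th block, and let $G=\bigoplus_iG_i$. The subspace $G$ contains all the $g_j$ and is invariant under $B$.

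Let $\sigma_1,\sigma_2,\dots$ be the values of $\sigma$ in the successive answers, and let $\Pi_j(t)=\prod_{i\le j}(1+\sigma_it)$. Define $R_0=\{0\}$ and
$$R_j=\{B\,q(B)\,\Pi_j(B)^{-1}z^*:\ \deg q\le j-1\}.$$
These subspaces increase with $j$.

We claim that after $j$ queries the space $W$ of Lemma 2.5 lies in $R_j+G$. Suppose this is true for $j$, and let $z$ be the next query. Then $Uz\in R_j+G$, so
$$Uz-z^*\in-q(B)\Pi_j(B)^{-1}z^*+G$$
for some polynomial $q$ with $\deg q\le j$ and $q(0)=1$. Applying $B(I+\sigma_{j+1}B)^{-1}$ gives a vector of $R_{j+1}+G$. This vector and $Uz$ are the only ones added to $W$, which proves the claim.

The same reasoning, applied to the output, gives $U\hat z-z^*\in-r(B)z^*+G$ for some $r\in\mathcal R_k$. Hence
$$|U\hat z-z^*|^2\ge\sum_{i=1}^N\pi_i\,r(t_i)^2\operatorname{dist}^2(e_i,G_i).$$
The squared length of the projection of $e_i$ onto $G_i$ has mean $1/(14N)$. By Markov's inequality and a union bound, all $N$ of these squared lengths are at most $3/4$, except with probability at most $4/42<1/10$. In that event $\operatorname{dist}(e_i,G_i)\ge\frac12$ for all $i$, and Lemma 3.4 completes the proof. $\square$

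### 3.4. The lower bound and its consequences

**Theorem 3.1.** *Let $M$ be the hyperbolic space of curvature $-K<0$ and dimension $n+1$, with $n$ as in Section 3.3. Assume that $10\le\sqrt KD\le4k$. For every randomized algorithm making at most $k$ calls, each to either oracle, there is a smooth instance such that, with probability at least $9/10$,*
$$\varphi(\hat x)-\min\varphi\ge\frac{\sqrt K\,D^3}{5120\,\lambda k^2}.$$

*Proof.* First let $K=1$. By homogeneity we may take $u=(0,1)$. Choose
$$\theta=\frac{D}{8k},\qquad\gamma=\frac{\theta^2}4,\qquad y_*=e^{1-D}.$$
Take $B$ and $z^*$ from Section 3.3 and $F$ from (3.5). For orthogonal $U$ put
$$\varphi_U(z,y)=\frac{F(Uz,y)}{10\lambda}.$$
The map $(z,y)\mapsto(Uz,y)$ is an isometry. By Lemma 3.3, $\varphi_U$ is convex, its gradient is $1/(5\lambda)$-Lipschitz, and its minimizer is $(U^{-1}z^*,y_*)$. This point is joined to $u$ by a horizontal path of length $1$ followed by a vertical path of length $D-1$. So $\varphi_U$ is a smooth instance.

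Each oracle call can be answered by one resolvent query.

- For a gradient call at $(z,y)$, the value and the vertical derivative are functions of $(Uz,y)$. The horizontal derivative is the vector (3.8) with $\sigma=0$, multiplied by a function of $(Uz,y)$.
- A proximal call for $\varphi_U$ with step $\tau\le\lambda$ corresponds to one for $F$ with step at most $1/10$. By Lemma 3.3(iii), the new horizontal coordinate is $z$ minus $\sigma$ times (3.8). The number $\sigma$, the new height and the function value are functions of $(Uz,y,\tau)$.

Write $\hat x=(\hat z,\hat y)$. By Lemma 3.5 there is $U$ such that, with probability at least $9/10$,
$$\log\frac{|U\hat z-z^*|}{y_*}\ge D-1-\log4-\frac D4\ge\frac D2. \tag{3.9}$$
Here we used $D\ge10$. On this event Lemma 3.3(ii) gives
$$\varphi_U(\hat x)-\min\varphi_U\ge\frac{\gamma D}{20\lambda}=\frac{D^3}{5120\lambda k^2}.$$

For general $K$, apply this construction with $\sqrt KD$ in place of $D$. Then divide distances by $\sqrt K$ and the function by $K$. This preserves the proximal mappings and the Lipschitz constant of the gradient, and gives the stated bound. $\square$

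*Proof of Theorem 1.1(b).* Let $S=\min\{k,\zeta\}$, so that $\mathcal E=SD^2/(\lambda k^2)$.

If $S\ge11$, apply Theorem 3.1 with the curvature $-K'$ defined by $\sqrt{K'}D=S-1$. Then $K'\le K$, and the error is at least $\frac{10}{11}\mathcal E/5120$.

If $S<11$, take $M=\mathbb R^n$, $u=0$, $\theta=1/(2k)$ and
$$\varphi_U(x)=\frac1{4\lambda}\langle Ux-Dz^*,B(Ux-Dz^*)\rangle .$$
After the substitution $x=Dz$, both oracles are simulated by resolvent queries, with $\sigma=0$ or $\sigma=\tau/(2\lambda)$. By Lemma 3.5 there is $U$ for which, with probability at least $9/10$, the error is at least
$$\frac{D^2}{4\lambda}\cdot\frac{\theta^2}4\cdot\frac1{16e^2}\ge\frac{D^2}{8000\lambda k^2}\ge10^{-5}\,\mathcal E.\qquad\square$$

Choosing $K$ so large that $\zeta\ge k$ answers the question of the introduction, for the bifunctions considered here, in general CAT(0) spaces.

**Corollary 3.1.** *Consider problem (1.1) with $f(x,y)=\varphi(y)-\varphi(x)$, where $\varphi$ is convex and lower semicontinuous and a solution lies within distance $D$ of the starting point. No method that accesses $f$ through $k$ subproblems of the form (1.2), with steps at most $\lambda$, guarantees an error below $10^{-5}D^2/(\lambda k)$ on all complete CAT(0) spaces. Thus the proximal point method is optimal on this class, up to an absolute constant.*

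The same instances are hard as fixed point problems.

**Corollary 3.2.** *In Theorem 3.1 with $K=1$, the instance can be chosen so that the nonexpansive mapping $T=J_\lambda$ also satisfies*
$$d(\hat x,T\hat x)\ge\frac{D^2}{10^4k^2}$$
*with probability at least $9/10$.*

*Proof.* We use the notation of Lemma 3.3 at the point $(U\hat z,\hat y)$, on the event (3.9). There $|U\hat z-z^*|\ge y_*$, so $\langle w,Bw\rangle\ge s/2$ and $|Bw|^2\ge\gamma s/2$.

By (3.6), the vertical component of $\nabla F$ is $\gamma-2s/(1+s)$, and the horizontal component has length $2|Bw|/(1+s)$. Recall that $\gamma\le1/16$. If $s\le\gamma/4$ or $s\ge1$, the vertical component has modulus at least $\gamma/2$. Otherwise the horizontal component has length at least $\gamma/\sqrt8$. Hence $\lambda|\nabla\varphi_U(\hat x)|\ge\gamma/30$.

Since $d(\hat x,T\hat x)=\lambda|\nabla\varphi_U(T\hat x)|$ and the gradient is $1/(5\lambda)$-Lipschitz, we conclude that
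$$d(\hat x,T\hat x)\ge\frac\gamma{36}=\frac{D^2}{9216k^2}.\qquad\square$$

Finally, curvature and conditioning also multiply in the strongly convex case. A strongly convex function on hyperbolic space cannot have a globally Lipschitz gradient, so smoothness is required on a ball.

**Corollary 3.3.** *Let $D\ge10$, $\kappa\ge1296D$ and $k=\lfloor\sqrt{\kappa D}/72\rfloor$, with $n$ as in Section 3.3. For every randomized algorithm that evaluates the function and its gradient at most $k$ times, there is a $(1/\kappa)$-strongly convex function $\psi$ on $\mathbb H^{n+1}$ with the following properties:*

- *its minimizer lies within distance $D$ of $u$;*
- *its gradient is $1$-Lipschitz on the ball of radius $\kappa/2$ about $u$;*
- *$\psi(\hat x)-\min\psi\ge D^2/(2\kappa)$ with probability at least $9/10$.*

*Proof.* We have $k\ge\lfloor D/2\rfloor\ge D/4$, so Theorem 3.1 applies with $K=\lambda=1$. Put
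$$\psi=\varphi_U+\frac{d^2(\cdot,u)}{2\kappa}.$$
The added term is known to the algorithm, so the gradient oracles of $\psi$ and $\varphi_U$ are equivalent. Strong convexity and smoothness follow from Lemma 2.1. The minimizer of $\psi$ is no farther from $u$ than that of $\varphi_U$, and $\min\psi\le\min\varphi_U+D^2/(2\kappa)$. For a suitable $U$, with probability at least $9/10$,
$$\psi(\hat x)-\min\psi\ge\frac{D^3}{5120k^2}-\frac{D^2}{2\kappa}\ge\frac{D^2}{2\kappa}.\qquad\square$$

**Remark 3.1.** Theorem 1.1 describes the worst case over manifolds and dimensions. It does not determine the complexity in a fixed dimension. For general bifunctions and for common solutions of several problems, as in [1], the lower bounds apply because those classes contain our instances. We do not claim a matching upper bound for them.

## 4. Numerical example

We illustrate the construction with an explicit function. All numbers below come from closed formulas.

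**Example 4.1.** Let $n=10^5$, $\rho=0.99$, $\gamma=(1-\rho)^2/4=2.5\cdot10^{-5}$ and $y_*=e^{-1000}$. In (3.5) take
$$Q(z)=\frac14\Big[(z_1-1)^2+\sum_{i=1}^{n-1}(z_{i+1}-\rho z_i)^2\Big]+\delta^2 .$$
Here $B=\frac14(I-\rho S)^{\mathsf T}(I-\rho S)$, where $S$ is the shift matrix. Thus $\gamma I\preceq B\preceq I$ and $z^*_i=\rho^{\,i-1}$. By Lemma 3.3, $F$ is convex and its gradient is $2$-Lipschitz. Since $|z^*|^2<50.3$, Lemma 2.3 shows that the minimizer lies within distance $D=1004$ of $u=(0,1)$.

Let $M_j$ be the totally geodesic subspace on which $z_i=0$ for all $i>j$. At a point of $M_j$, the gradient of $F$ is tangent to $M_{j+1}$. Consider any method that starts at $u$ and forms its points from gradients by linear combinations, parallel transport and the maps $\exp$ and $\log$. After $k<n$ gradient evaluations its points lie in $M_k$, where $|z-z^*|\ge\rho^k$. Lemma 3.3(ii) gives
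$$F-\min F\ge2.5\cdot10^{-5}\,(1000-0.01006\,k).$$
The table compares this with the bound $4D^2/k^2$, which the accelerated gradient method guarantees in Euclidean space for the same smoothness and distance [4].

| $k$ | Error on $\mathbb H^{n+1}$ is at least | Euclidean error is at most |
|---|---|---|
| 20 000 | 0.0199 | 0.0101 |
| 50 000 | 0.0124 | 0.0017 |
| 80 000 | 0.0048 | 0.0007 |

## References

[1] Ali, B.; Harbau, M. H.; Alasan, A. A. A modified Halpern extragradient method for equilibrium and fixed point problems in CAT(0) space. *Creat. Math. Inform.* **31** (2022), no. 1, 1–16.

[2] Alimisis, F.; Orvieto, A.; Bécigneul, G.; Lucchi, A. A continuous-time perspective for modeling acceleration in Riemannian optimization. *Proc. AISTATS*, 2020.

[3] Bačák, M. *Convex Analysis and Optimization in Hadamard Spaces.* De Gruyter, Berlin, 2014.

[4] Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2** (2009), 183–202.

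[5] Chewi, S.; de Dios Pont, J.; Li, J.; Lu, C.; Narayanan, S. Query lower bounds for log-concave sampling. *Proc. FOCS*, 2023.

[6] Criscitiello, C. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815 (2026).

[7] Criscitiello, C.; Boumal, N. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *Proc. COLT*, 2022.

[8] Criscitiello, C.; Boumal, N. Curvature and complexity: better lower bounds for geodesically convex optimization. *Proc. COLT*, 2023.

[9] Güler, O. New proximal point algorithms for convex minimization. *SIAM J. Optim.* **2** (1992), 649–664.

[10] Hamilton, L.; Moitra, A. A no-go theorem for robust acceleration in the hyperbolic plane. *Proc. NeurIPS*, 2021.

[11] Khatibzadeh, H.; Mohebbi, V. Approximating solutions of equilibrium problems in Hadamard spaces. *Miskolc Math. Notes* **20** (2019), 281–297.

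[12] Kim, J.; Yang, I. Accelerated gradient methods for geodesically convex optimization: tractable algorithms and convergence analysis. *Proc. ICML*, 2022.

[13] Lee, J. M. *Introduction to Riemannian Manifolds.* Second edition, Springer, Cham, 2018.

[14] Martínez-Rubio, D.; Roux, C.; Criscitiello, C.; Pokutta, S. Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186 (2023).

[15] Martínez-Rubio, D.; Roux, C.; Pokutta, S. Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. *Proc. ICML*, 2024.

[16] Nemirovski, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[17] Nesterov, Y. *Introductory Lectures on Convex Optimization.* Kluwer, Boston, 2004.

[18] Roux, C.; Martínez-Rubio, D.; Pokutta, S. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381 (2025).

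[19] Szegő, G. *Orthogonal Polynomials.* Fourth edition, American Mathematical Society, Providence, 1975.

[20] Wu, W.; Zhang, H.; Zhang, C.; Li, Y.; Zheng, C.; Fang, C.; Li, H.; Lin, Z. Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184 (2026).
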